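# Limits of lifted convexification for random binarized neural networks with two or more hidden layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robustness of a binarized neural network is often verified by convexifying a few neurons at a time, lifting, and branching on binary variables. We show that on almost all networks these methods improve on exhaustive enumeration by at most a constant factor in the exponent. Consider a network with $n$ inputs, a fixed number $s\ge2$ of hidden layers of width $n$, and uniformly random weights. Let the Hamming radius $\varepsilon$ lie between a large constant and $n^{1/(2^s+1)-\delta}$, for a fixed $\delta>0$. With high probability the network is robust at a given input. Nevertheless, for a constant $c>0$, branch-and-bound needs $n^{c\varepsilon}$ nodes to prove this. The bound holds even if every node uses the exact convex hull of every group of $n^{1/5}$ neurons, lifted to all monomials of degree at most $c\varepsilon$. In particular, sum-of-squares proofs need degree $\Omega(\varepsilon)$. No complexity assumption is used.

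## 1. Introduction

Binarized neural networks (BNNs) have weights and activations in $\mathbb B:=\{-1,1\}$. Robustness against $\varepsilon$ flipped input bits can be checked by evaluating the network at roughly $n^\varepsilon$ points. Convex relaxations are meant to avoid this enumeration.

Han and Gómez [10] described the convex hull of a single BNN neuron. In their experiments it certifies small radii with one hidden layer, but much of its advantage disappears with two. Later work strengthened the relaxation with hulls of neuron pairs [14], semidefinite liftings [19], and inequalities derived layer by layer [12]. Yang et al. [19], discussing [10], suggest that BNNs may face a convex relaxation barrier.

This paper asks how far these ideas can go on a typical network. We answer the question, up to constants in the exponent, for uniformly random networks of fixed depth with at least two hidden layers. Such networks tolerate polynomially many flips. Yet for groups of up to $n^{1/5}$ neurons, a certificate must either lift to degree $\Omega(\varepsilon)$ or branch into $n^{\Omega(\varepsilon)}$ subcubes.

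The reason is that the relaxations cannot locate the jump of the signum function. We shift many thresholds in the last hidden layer slightly, so that the network misclassifies. We then prove that the low-degree moments of the shifted network lie exactly in each of the lifted hulls of the original one.

## 2. Preliminaries

This section defines the random model and the class of certificates, and reviews the closest earlier results.

### 2.1. Notation

Let $[n]:=\{1,\dots,n\}$ and $\operatorname{sign}(0):=1$. We write $\operatorname{dist}$ for Hamming distance, $|\cdot|$ for the Euclidean norm of a vector, and $\tau^I:=\prod_{i\in I}\tau_i$. The average over a finite set $G$ is $\mathbb E_G$. A *subcube* is obtained from a binary cube by fixing some coordinates. Throughout, $n$ is sufficiently large, and "with high probability" means with probability $1-o(1)$.

### 2.2. Random BNNs and verification problems

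The number $s$ of hidden layers and the number of classes (at least two) are fixed. The weights are $W^1,\dots,W^s\in\mathbb B^{n\times n}$ and a matrix $W^{s+1}$ with one row per class. In a *random BNN*, all entries are independent and uniform in $\mathbb B$.

The *trajectory* of an input $z$ is given by $y^0(z):=z$ and $y^k(z):=\operatorname{sign}(W^ky^{k-1}(z))$. Its predicted class maximizes $W^{s+1}y^s(z)$.

Fix an input $\xi\in\mathbb B^n$ and an integer $\varepsilon\geq 1$. The *ball* is the set of inputs within distance $\varepsilon$ of $\xi$. Let $\ell$ be the class of $\xi$, let $j\ne\ell$ be a target, and put $v:=W^{s+1}_j-W^{s+1}_\ell$. An attack is a point $y=(y^0,\dots,y^s)\in\mathbb B^{(s+1)n}$ with

$$\operatorname{dist}(y^0,\xi)\le\varepsilon,\tag{1a}$$
$$y^k_i=\operatorname{sign}(W^k_iy^{k-1})\qquad\forall (k,i)\in[s]\times[n],\tag{1b}$$
$$v\cdot y^s>0.\tag{1c}$$

The BNN is *robust* if (1) is infeasible for every target.

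### 2.3. Lifted convex hulls and branching

Let $K$ be a set of hidden neurons, possibly from different layers. Denote by $S_K$ the set of binary points satisfying (1a), (1c), and the constraints (1b) for the neurons in $K$. Let $\Phi_d(y):=(y^I)_{|I|\le d}$ list all monomials of degree at most $d$. For a subcube $U$ and integers $d,g\ge1$, define

$$\mathcal R(U;d,g):=\bigcap_{|K|\le g}\operatorname{conv}\Phi_d(S_K\cap U).\tag{2}$$

If this set is empty, then $U$ contains no attack. A *$(d,g)$-certificate* is a family of subcubes that covers the trajectories of all inputs in the ball, with (2) empty for each member. Its *size* is the number of subcubes.

With $d=1$, relaxation (2) is at least as strong as the hulls of [10] ($g=1$) and [14] ($g=2$). It also dominates the usual hierarchies. Indeed, suppose that $-1=\sum_ap_a$ on $U$, where each $p_a$ has degree at most $d$ and is nonnegative on some $S_K\cap U$ with $|K|\le g$. Then (2) is empty, since any point of it would assign a nonnegative value to each $p_a$.

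Consider a degree-$d$ Sherali–Adams or sum-of-squares refutation of (1), in which each neuron is encoded by any polynomial constraints in $y$ that are valid for it. Each term involves at most $d$ constraints, so the refutation has the above form with $g=d$.

Consequently, the leaves of a branch-and-bound tree form a certificate whenever the tree branches on coordinates of $y$ and prunes with these relaxations.

### 2.4. Known limits of verification

Salman et al. [17] identified a barrier for single-neuron relaxations of ReLU networks. Mao, Zhang and Vechev [15] constructed networks on which multi-neuron and cross-layer relaxations are inexact. BNN verification is hard in the worst case (see, e.g., [8]). Soltanalian [18] shows, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, that hardness for ReLU networks survives random perturbation of an adversarial instance. The theorems in [8, 15, 18] all start from specially constructed weights.

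Sum-of-squares lower bounds are known for other random problems, including constraint satisfaction [9, 13] and planted clique [1]. They rely on sparse expansion or on pseudo-calibration. System (1) is dense and layered, and our argument is different.

### 2.5. Contributions

In §3 we prove a lower bound on $(d,g)$-certificates for random BNNs with $s\ge2$. We show that it is optimal up to the constant in the exponent, and that it fails for $s=1$. The main tool is an exact moment-matching theorem for a random layer of signum neurons, proved in §4.

The results are asymptotic, and the constants are not optimized. They do not cover trained weights or branching on general linear disjunctions.

## 3. Convexification of random BNNs

**Theorem 1.** *Fix $s\ge2$ and $\delta>0$. There is $c>0$ such that, for every integer $\varepsilon$ with $1/c\le\varepsilon\le n^{1/(2^s+1)-\delta}$, a random BNN satisfies the following with high probability.*

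1. *It is robust at $\xi$ with radius $\varepsilon$.*
2. *For every target, every $(d,g)$-certificate with $d\le c\varepsilon$ and $g\le n^{1/5}$ has size greater than $n^{c\varepsilon}$.*

*In particular, (1) has no sum-of-squares refutation of degree at most $c\varepsilon$.*

For example, almost every BNN with two hidden layers withstands $n^{1/5-\delta}$ flips at $\xi$. A certificate of this fact with $g\le n^{1/5}$ has $\exp(\Omega(n^{1/5-\delta}))$ subcubes or lifted variables.

We first state the moment-matching theorem, then deduce Theorem 1, and finally discuss tightness.

### 3.1. Moment matching for a random layer

Fix $\alpha\in(0,1)$ and $\kappa\ge1$, and put $c_0:=10^{-8}\alpha/\kappa$. Let $h_0\in\mathbb B^n$, and let $H\subseteq\mathbb B^n$ have $N=e^L$ points. Assume that distances between distinct points of $H$ are even and at least $\Delta$, and that all points of $H$ lie within distance $\kappa\Delta$ of $h_0$. Define

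$$T:=8\sqrt{\kappa\Delta\ln n},\qquad\Omega:=\{w\in\mathbb B^n:|w\cdot h_0|\le T\}.$$

Let $\mathcal F$ be a family of functions $H\to\mathbb B$ containing the constant $1$. Let $b,d,g$ be positive integers with

$$|\mathcal F|\,n^d\le N^{c_0},\qquad b(g+L)\sqrt L\le n^{-\alpha}\sqrt\Delta.\tag{3}$$

Given rows $w_1,\dots,w_m$ with $m\le n$, and a shift $\beta\in\{0,b\}^m$, put

$$u_i(h):=\lfloor w_i\cdot h/4\rfloor,\qquad t_i^\beta(h):=\operatorname{sign}(u_i(h)+\beta_i).$$

Thus $t^0(h)$ is the true output of the layer. A shift can change only the outputs indexed by

$$\Lambda(h):=\{i:-4b\le w_i\cdot h<0\}.$$

Let $\beta\setminus K$ denote $\beta$ with its entries in $K$ reset to zero. For $\tau\in\mathbb B^m$, let $\Psi(h,\tau):=(f(h)\tau^I)_{f\in\mathcal F,\,|I|\le d}$.

**Theorem 2.** *Assume (3), let $w_1,\dots,w_m$ be independent and uniform in $\Omega$, and let $R>0$. With probability at least $1-n^{-R}$, there are a set $J\subseteq[m]$ with $|J|\le R$ and a nonempty set $G\subseteq H$ with the following properties.*

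1. *Every $h\in G$ satisfies $|\Lambda(h)\cap J|\le2\,\mathbb E_H|\Lambda(\cdot)\cap J|$.*
2. *For every shift $\beta$ vanishing on $J$ and every $K\subseteq[m]$ with $|K|\le g$,*

$$\mathbb E_G\,\Psi(h,t^\beta(h))\in\operatorname{conv}\{\Psi(h,t^{\beta\setminus K}(h)):h\in G\}.\tag{4}$$

In words, the effect of restoring any $g$ thresholds can be hidden exactly by reweighting the inputs.

### 3.2. From one layer to the network

Write $h(z):=y^{s-1}(z)$, $h_0:=h(\xi)$ and $b:=\lceil n^{\delta/10}\rceil$. Define $\Lambda(z):=\{i\in[n]:-4b\le W^s_ih(z)<0\}$.

A hidden neuron is *active* if its pre-activation at $\xi$ has absolute value at most $T$. An input is *typical* if every inactive neuron takes the same value on it as on $\xi$. The next lemma collects elementary estimates and is proved in the Appendix.

**Lemma 1.** *Let $s\geq2$ and $1\le\varepsilon\le n^{1/(2^s+1)-\delta}$. There are positive constants $c_1,C_1,\kappa$, a number $\Delta=\Theta(n(\varepsilon/n)^{2^{1-s}})$, and a set $\mathcal C$ of at least $n^{\varepsilon/13}$ inputs in the ball, differing from $\xi$ only in the first $\lfloor\sqrt n\rfloor$ coordinates, such that the following hold with high probability for every ordered pair $(j,\ell)$ of distinct classes.*

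- *(a) For distinct $z,z'\in\mathcal C$, $\operatorname{dist}(h(z),h(z'))\ge\Delta$ and $\operatorname{dist}(h(z),h_0)\le\kappa\Delta$.*
- *(b) On the ball, $v\cdot y^s(z)$ is nonzero, has constant sign, and has absolute value at most $2\sqrt n\ln n$.*
- *(c) There are $O(\sqrt{n\Delta\ln n})$ active neurons, and at least half of $\mathcal C$ is typical.*
- *(d) For distinct $z,z'\in\mathcal C$, at least $c_1b\sqrt n$ active neurons $i\in\Lambda(z)$ have $v_i=2$ and $y^s_i(z')=1$. Moreover, $|\Lambda(z)\cap\Lambda(z')|\le C_1b^2\sqrt{n/\Delta}$.*

*Proof of Theorem 1.* Robustness follows from Lemma 1(b). For the lower bound, set

$$\alpha:=\delta/10,\quad c:=c_0/90,\quad d:=\lfloor c\varepsilon\rfloor,\quad g:=\lfloor n^{1/5}\rfloor,\quad N:=\lceil n^{\varepsilon/30}\rceil,\quad R:=\frac{\sqrt{n\Delta}}{(\ln n)^{1/4}}.$$

Smaller values of $d$ and $g$ only weaken (2), so it suffices to treat these.

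*Step 1: applying Theorem 2 to all relevant subcubes.* Condition on $W^1,\dots,W^{s-1}$, on which neurons of layer $s$ are active, and on the inactive rows of $W^s$. These data determine the typical inputs and whether (a) and (c) hold. Assume that they hold. The active rows of $W^s$ are now independent and uniform in $\Omega$.

Call a subcube *reduced* if it fixes only active neurons and some of the first $\lfloor\sqrt n\rfloor$ inputs. There are $\exp(O(\sqrt{n\Delta\ln n}))$ reduced subcubes.

Consider one of them, and condition also on the rows of the neurons of layer $s$ that it fixes. Call the other active neurons of layer $s$ *free*. Suppose that the subcube contains the trajectories of at least $2N$ typical inputs from $\mathcal C$. By a fixed rule, choose $N$ of them for which the number of negative entries of $h(z)$ has the same parity. Let $H$ consist of these vectors $h(z)$. This choice does not depend on the free rows.

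Let $\mathcal F$ consist of the monomials of degree at most $d$ in $y^0,\dots,y^{s-1}$. These are functions on $H$, because $z\mapsto h(z)$ is injective on $\mathcal C$.

We check (3). First, $|\mathcal F|n^d\le n^{3d}\le N^{c_0}$. Second, $s\ge2$ gives $\Delta=\Omega(\sqrt{n\varepsilon})$ and $\varepsilon\le n^{1/5-\delta}$. Hence

$$g+L\le2n^{1/5},\qquad\sqrt{\Delta/L}=\Omega\big(n^{1/5+\delta/4}/\sqrt{\ln n}\big),$$

which yields the second condition.

Theorem 2 therefore applies to the free rows. Its failure probability is $n^{-R}=\exp(-\sqrt{n\Delta}\,(\ln n)^{3/4})$. With high probability, its conclusion holds for all such reduced subcubes simultaneously. From now on, assume this and all parts of Lemma 1.

*Step 2: constructing a feasible point.* Suppose that a certificate has size at most $n^{c\varepsilon}$. One of its subcubes $U$ contains the trajectories of at least $\frac12n^{\varepsilon/13-c\varepsilon}\ge2N$ typical inputs from $\mathcal C$.

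All such trajectories agree on the inactive neurons and on the inputs beyond the first $\lfloor\sqrt n\rfloor$. Releasing these coordinates thus turns $U$ into a reduced subcube containing the same typical trajectories from $\mathcal C$. Take its sets $H$, $J$ and $G$.

Let $\mu_i$ be the fraction of $h\in H$ with $i\in\Lambda(h)$. Lemma 1(d) gives $\sum_i\mu_i^2\le C_1b^2\sqrt{n/\Delta}+n/N$, and $N\ge n$ by (3). By Cauchy–Schwarz, every $h\in G$ satisfies

$$|\Lambda(h)\cap J|\le2\sum_{i\in J}\mu_i\le2\Big(R\sum_i\mu_i^2\Big)^{1/2}=o(b\sqrt n).\tag{5}$$

Let $y[h,\tau]$ be the trajectory through $h\in H$ with its free neurons overwritten by $\tau$. This point lies in $U$. The other neurons of layer $s$ are constant on $H$, so $\Phi_d(y[h,\tau])$ is a linear function of $\Psi(h,\tau)$.

Set $\beta_i:=b$ for free $i\notin J$ with $v_i=2$, and $\beta_i:=0$ otherwise. Let $K$ be any set of at most $g$ hidden neurons, and let $h\in G$. Apply Lemma 1(d) to $h$ and another point of $H$. The neurons counted there take both values on $U$, so they are free. Each of them outside $J\cup K$ is switched by the shift $\beta\setminus K$, which adds $4$ to $v\cdot y^s$. No switch decreases $v\cdot y^s$. By (5), the point $y[h,t^{\beta\setminus K}(h)]$ satisfies

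$$v\cdot y^s\ge-2\sqrt n\ln n+4\big(c_1b\sqrt n-o(b\sqrt n)-g\big)>0.$$

It also satisfies (1a), and (1b) for the neurons in $K$. Hence it belongs to $S_K\cap U$.

By (4), the vector $\mathbb E_G\,\Phi_d(y[h,t^\beta(h)])$ lies in $\operatorname{conv}\Phi_d(S_K\cap U)$. This vector does not depend on $K$, so $\mathcal R(U;d,g)\ne\emptyset$, a contradiction. $\square$

All points used in this proof evaluate the first $s-1$ layers correctly. Theorem 1 therefore remains true if those layers are imposed exactly in every $S_K$. In particular, one may add every inequality of degree at most $d$ that is valid for the trajectories from the ball and involves at most $g$ neurons of layer $s$. This includes the variable fixings of [12].

### 3.3. On tightness and the role of depth

**Proposition 1.** *Every robust BNN has, for each target,*

1. *a $(1,1)$-certificate of size at most $(n+1)^\varepsilon$;*
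2. *an $(\varepsilon+1,1)$-certificate of size one;*
3. *if $s=1$, a $(d,1)$-certificate of size one with $d=O(\sqrt\varepsilon\log n)$.*

*Proof.* For part 1, use each trajectory from the ball as a subcube.

For the other parts, let $U$ be the whole cube and suppose that $\mathcal R(U;d,1)\neq\emptyset$. Then there are distributions $\mathbb P_K$ on $S_K$, for $|K|\le1$, with the same moments up to degree $d$.

For part 2, note that on the ball the indicator of any input is a polynomial of degree at most $\varepsilon$. To see this, expand it in $0/1$ flip variables and discard the larger monomials. Thus all $\mathbb P_K$ give the same law to $y^0$ and the same conditional mean to each $y^k_i$. If layer $k-1$ is almost surely correct under all of them, then $\mathbb P_{\{(k,i)\}}$ shows that the conditional mean of $y_i^k$ is its correct value in $\mathbb B$. By induction, all $\mathbb P_K$ are supported on attacks, a contradiction.

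For part 3 we use Chebyshev polynomials $\mathrm{Ch}_k$, as in [16]. Put $x:=W^1_iy^0$. If $\operatorname{sign}x$ is constant on the ball, first moments show that neuron $i$ is almost surely correct under $\mathbb P_\emptyset$. Otherwise $|x|\le4\varepsilon$ on the ball. For $k:=\lceil\sqrt\varepsilon\log_2(4n)\rceil$, consider

$$\tfrac12(1+y^1_i)\,\mathrm{Ch}_k\!\left(1-\tfrac{x}{2\varepsilon}\right)^2.$$

This polynomial is nonnegative on the cube and at most $1$ on $S_{\{(1,i)\}}$. It is at least $4n^2$ if $y^1_i=1$ and $x\le-1$, because $\mathrm{Ch}_k(1+\frac1{2\varepsilon})\ge\frac12(1+\varepsilon^{-1/2})^k\ge2n$. For $d=2k+1$, that event therefore has $\mathbb P_\emptyset$-probability at most $1/(4n^2)$. Replacing $(x,y_i^1)$ by $(-1-x,-y_i^1)$ bounds the opposite error. With positive probability all neurons are correct, which gives an attack. $\square$

Parts 1 and 2 show that the size exponent and the degree in Theorem 1 are optimal up to the constant $c$. Part 3 shows that the hypothesis $s\ge2$ cannot be dropped.

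## 4. Proof of the moment-matching theorem

We use the notation of §3.1 and put $D:=N^{c_0}$. Condition (3) gives

$$n\le n^d\le D,\qquad(2n+1)^d\le D^2,\qquad b\le\sqrt\Delta,\qquad L^3\le n^{-2\alpha}\Delta\le n.$$

The proof rests on three facts. Low-degree statistics depend smoothly on the pre-activations (§4.3). A low-degree polynomial cannot be small on the outputs of the layer unless it is small everywhere (§4.4). A threshold shift can be replaced by a positive reweighting, with an error too small to matter (§4.5).

### 4.1. Discarding exceptional rows and inputs

We use the fixing argument for dense sources from [7]; see also [2]. Let $E$ be the event that the conclusion of Theorem 2 fails, and suppose that $\mathbb P(E)>n^{-R}$. Choose a largest set $J$ for which some value $w_J^*$ satisfies

$$\mathbb P(w_J=w_J^*\mid E)\ge(n/|\Omega|)^{|J|}.$$

The empty set qualifies. The left side is less than $n^R|\Omega|^{-|J|}$, so $|J|<R$.

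Put $A:=[m]\setminus J$ and $\mathbb P':=\mathbb P(\,\cdot\mid E,\ w_J=w_J^*)$. By maximality of $J$, each value of $w_I$ with $I\subseteq A$ has $\mathbb P'$-probability at most $(n/|\Omega|)^{|I|}$. Since $|\Omega|\ge2^n/n$, every nonnegative function $X$ of $w_I$ satisfies

$$\mathbb E'X\le n^{2|I|}\,\mathbb E_0X,\tag{6}$$

where $\mathbb E_0$ refers to independent uniform rows in $\mathbb B^n$.

We will show that the conclusion of Theorem 2 holds with positive $\mathbb P'$-probability. This contradicts $\mathbb P'(E)=1$.

The next lemma is a version of outlier removal [5]. Its proof is in the Appendix.

**Lemma 2.** *Let $V$ be spanned by $k$ functions with values in $\mathbb B$ on a set of $N'\ge4k$ points. There is a subset $G$ with $|G|\ge N'/2$ such that $\max_Gf^2\le4k^2\ln(N'k)\,\mathbb E_Gf^2$ for all $f\in V$.*

Let $V$ be spanned by the functions $f\cdot(t^0)^I$ with $f\in\mathcal F$, $I\subseteq J$ and $|I|\le d$. There are at most $D^2$ of them. At least half of $H$ satisfies the inequality in part 1 of Theorem 2. Applying Lemma 2 to these points gives a set $G$ with $|G|\ge N/4$ and

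$$\max_Gf^2\le D^6\,\mathbb E_Gf^2\qquad\forall f\in V.\tag{7}$$

Both $V$ and $G$ depend only on $w_J^*$, so they are deterministic under $\mathbb P'$. Let $V_2\supseteq V$ be the span of products of two elements of $V$. Then $\dim V_2\le D^4$.

Let $\mathcal P$ be the space of functions on $G\times\mathbb B^A$ of the form

$$p(h,\tau)=\sum_{I\subseteq A,\ |I|\le d}f_I(h)\tau^I,\qquad f_I\in V,$$

and put $\|p\|:=\max|p|$. The sum has at most $D^2$ terms. Each $f_I(h)$ is a Fourier coefficient of $p(h,\cdot)$, so $|f_I|\le\|p\|$ on $G$. When $t^\beta$ is an argument of $p$, we mean its restriction to $A$.

### 4.2. Replacing a threshold shift by a weight

For a finitely supported function $\psi$ on $\mathbb Z^K$, define

$$\hat\psi(\theta):=\sum_x\psi(x)e^{-\mathrm i\theta\cdot x},\qquad\omega(\theta):=e^{-\Delta|\theta|^2/16}+2N^{-1/2},\qquad\|\psi\|_*:=\max_{\theta\in[-\pi,\pi]^K}|\hat\psi(\theta)|\,\omega(\theta).$$

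Put

$$r:=\lceil L\rceil,\qquad M:=\lfloor\sqrt{\Delta L}/30\rfloor,\qquad\gamma:=16br^2/M.$$

By (3), $\gamma=O(n^{-\alpha}L/(g+L))$. Consequently,

$$\gamma\le\tfrac12,\qquad(1-\gamma)^g=N^{-o(1)},\qquad(1+n^{\alpha/2}\gamma)^g=N^{o(1)}.\tag{8}$$

The next construction matches univariate moments by duality, a device also used for statistical query lower bounds (e.g., [4]).

**Lemma 3.** *There are finitely supported functions $\phi,\psi^+,\psi^-$ on $\mathbb Z$ with $|\phi|\le\gamma$, $|\psi^\pm|\le2$ and $\|\psi^\pm\|_*\le3nN^{-1/2}$ such that, for all $f:\mathbb B\to\mathbb R$ and $x\in\mathbb Z$,*

$$f(\operatorname{sign}(x+b))=(1+\phi(x))f(\operatorname{sign}x)+\psi^+(x)f(1)-\psi^-(x)f(-1).\tag{9}$$

*Proof.* Let $P$ be a polynomial of degree at most $r$, and let $Z:=\max_{[-b,M]}|P|$. Markov's inequality for polynomials gives $|P'|\le2r^2Z/M$ on $[-b,M]$. Hence $|P|\ge Z/2$ on a subinterval of length $M/(4r^2)=4b/\gamma\ge8b$. This subinterval contains at least $4b/\gamma-b-2\ge2b/\gamma$ positive integers. Therefore

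$$b\max_{[-b,b]}|P|\le\gamma\sum_{x=1}^M|P(x)|.$$

Let $\chi$ be the indicator of $\{-b,\dots,-1\}$. By the displayed inequality and the Hahn–Banach theorem, there is a function $\lambda^+$ supported on $\{1,\dots,M\}$, with $|\lambda^+|\le\gamma$, such that $\sum_x\lambda^+(x)P(x)=\sum_x\chi(x)P(x)$ for every such $P$. The reflected inequality gives a function $\lambda^-$ with the same properties, supported on $\{-M,\dots,-1\}$.

Set $\phi:=\lambda^+-\lambda^-$ and $\psi^\pm:=\chi-\lambda^\pm$. Both sides of (9) then equal $f(\operatorname{sign}x)+\chi(x)(f(1)-f(-1))$.

The functions $\psi^\pm$ are supported in $[-M,M]$, have $\ell_1$-norm at most $n$, and annihilate polynomials of degree at most $r$. If $|\theta|\le r/(e^2M)$, Taylor's theorem gives

$$|\hat\psi^\pm(\theta)|\le n(M|\theta|)^r/r!\le ne^{-r}\le n/N.$$

For larger $|\theta|$ we have $\Delta\theta^2/16\ge L/2$, so $\omega(\theta)\le3N^{-1/2}$. The bound on $\|\psi^\pm\|_*$ follows. $\square$

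### 4.3. Smoothness in the pre-activations

A *pattern of order $k$* is a product of $k$ factors, each of the form $\operatorname{sign}(u_i)$, $\operatorname{sign}(u_i+b)$ or $\phi(u_i)$ with $i\in A$. Patterns are functions on $G$ bounded by $1$ in absolute value.

**Lemma 4.** *With $\mathbb P'$-probability at least $1-9/n$, both of the following hold.*

1. *For every nonempty $K\subseteq A$, every pattern $\Pi$ of order $k$ using no index in $K$, every $f\in V_2$ with $|f|\le1$ on $G$, and every finitely supported $\psi$ on $\mathbb Z^K$,*

$$\big|\mathbb E_G[f\,\Pi\,\psi(u_K)]\big|\le D^2n^{3(|K|+k)}\|\psi\|_*.\tag{10}$$

2. *For every $K\subseteq A$ with $|K|\le d$,*

$$\mathbb E_G\exp\big(|u_K|^2/(2\kappa\Delta)\big)\le D^{11}.\tag{11}$$

*Proof.* Distances in $H$ are even, so $w_i\cdot(h-h')$ is divisible by $4$ and $u_i(h)-u_i(h')=w_i\cdot(h-h')/4$. For $h\ne h'$ and $\theta\in[-\pi,\pi]^K$, it follows that

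$$0\le\mathbb E_0\,e^{\mathrm i\theta\cdot(u_K(h)-u_K(h'))}=\prod_{i\in K}\cos(\theta_i/2)^{\operatorname{dist}(h,h')}\le e^{-\Delta|\theta|^2/8}.$$

Fix $K$ and $\Pi$, and put $\nu:=|K|+k$. Let $(f_a)$ be an orthonormal basis of the restriction of $V_2$ to $G$, with respect to $\mathbb E_G$. Define

$$X(\theta)^2:=\sum_a\big|\mathbb E_G[f_a\Pi\,e^{\mathrm i\theta\cdot u_K}]\big|^2.$$

Expand each square and average first over the rows in $K$. Each summand has $\mathbb E_0$-expectation at most $1/|G|+e^{-\Delta|\theta|^2/8}\le\omega(\theta)^2$. At most $\nu$ rows are involved, so (6) gives $\mathbb E'X(\theta)\le D^2n^\nu\omega(\theta)$.

Hence, except with probability $n^{-2\nu}$, the mean of $X/\omega$ over $[-\pi,\pi]^K$ is at most $D^2n^{3\nu}$. On this event, Fourier inversion and Cauchy–Schwarz give (10) for all $f$ and $\psi$. There are at most $(4n)^\nu$ pairs $(K,\Pi)$ for each $\nu\ge1$, so the total failure probability is at most $8/n$.

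For part 2, put $X_i:=w_i\cdot(h-h_0)$. Since $w_i\in\Omega$, we have $|u_i(h)|\le(|X_i|+T+4)/4$, and so

$$\frac{u_i(h)^2}{2\kappa\Delta}\le\frac{X_i^2}{16\kappa\Delta}+5\ln n.$$

For a uniform row, $X_i$ is subgaussian with variance proxy $4\kappa\Delta$. Thus $\mathbb E_0\exp(X_i^2/(16\kappa\Delta))\le\sqrt2$. By (6), the left side of (11) has $\mathbb E'$-expectation at most $(\sqrt2\,n^7)^d\le D^8$. A union bound over at most $D^2$ sets gives failure probability at most $1/D\le1/n$. $\square$

For the rest of this section, fix rows satisfying (10) and (11).

### 4.4. A norm inequality for polynomials

The following lemma lets us pass from approximate to exact feasibility.

**Lemma 5.** *For every $p\in\mathcal P$ and every shift $\beta$,*

$$\mathbb E_G|p(h,t^\beta(h))|\ge N^{-\alpha/100}\|p\|.$$

*Proof.* Normalize $\|p\|=1$, and let $\eta$ denote the left side. Note that $N^{\alpha/100}=D^{10^6\kappa}$.

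*Step 1: changing at most $d$ outputs makes $p$ large.* For $K\subseteq A$ with $|K|\le d$ and $\sigma\in\mathbb B^K$, let $Q_{K,\sigma}(h):=p(h,\tau)$, where $\tau$ equals $\sigma$ on $K$ and $t^\beta(h)$ elsewhere. There are at most $D^2$ pairs $(K,\sigma)$.

Expand $p(h,\cdot)$ in $0/1$ variables indicating the flips from $t^\beta(h)$. A coefficient of degree $k$ is a signed sum of $2^k$ values $Q_{K,\sigma}(h)$. Hence, for every $I$,

$$|f_I(h)|\le\max_\tau|p(h,\tau)|\le(2n+1)^d\max_{K,\sigma}|Q_{K,\sigma}(h)|.$$

Some $I$ has $\max_G|f_I|\ge D^{-2}$, and then $\mathbb E_Gf_I^2\ge D^{-10}$ by (7). It follows that some $Q=Q_{K,\sigma}$ has $\mathbb E_GQ^2\ge D^{-16}$. If $K=\emptyset$, then $\eta\ge\mathbb E_GQ^2$ and we are done.

Otherwise, define $\mu(x):=\mathbb E_G[Q^2\mathbf 1\{u_K=x\}]$ for $x\in\mathbb Z^K$. The vector $u_K$ takes at most $n^d\le D$ values, so some $a$ has $\mu(a)\ge D^{-17}$. Since $Q^2\le1$, (11) gives $|a|^2\le56\kappa\Delta\ln D$. Using $b\le\sqrt\Delta$ and $d\le\ln D$, we find that $a':=a+\beta_K$ satisfies $|a'|^2\le81\kappa\Delta\ln D$.

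*Step 2: moving to points where these outputs really occur.* Put $q:=\lceil10^5\kappa\ln D\rceil\le L$, and define $\zeta\in\mathbb Z^K$ by $\zeta_i:=\sigma_i(\lfloor|a_i'|/q\rfloor+1)$. Then

$$q|\zeta|^2\le2|a'|^2/q+2dq\le162\cdot10^{-5}\Delta+2L^2\le\Delta/128.\tag{12}$$

For $k\ge q$ we have $\sigma_i(a'_i+k\zeta_i)>0$ for all $i\in K$. Thus $u_K(h)=a+k\zeta$ implies $t^\beta_K(h)=\sigma$, and hence $Q(h)=p(h,t^\beta(h))$. Therefore

$$\mu(a+k\zeta)\le\eta\qquad\forall k\ge q.\tag{13}$$

*Step 3: extrapolating back to $a$.* Let $\lambda_q,\dots,\lambda_{2q-1}$ be the Lagrange coefficients that express $P(0)$ through $P(q),\dots,P(2q-1)$ for polynomials $P$ of degree less than $q$. They satisfy $|\lambda_k|\le\binom{2q-1}{q}\binom{q-1}{k-q}$, so $1+\sum_k|\lambda_k|\le8^q$. Put

$$\psi:=\mathbf 1_{\{a\}}-\sum_{k=q}^{2q-1}\lambda_k\mathbf 1_{\{a+k\zeta\}}.$$

Then $|\hat\psi|\le8^q$. The interpolation remainder for the function $x\mapsto e^{-\mathrm ix\theta\cdot\zeta}$ also gives

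$$|\hat\psi(\theta)|\le\binom{2q-1}{q}|\theta\cdot\zeta|^q\le(4|\theta||\zeta|)^q.$$

The product of the last bound with $e^{-\Delta|\theta|^2/16}$ is largest when $|\theta|^2=8q/\Delta$. By (12), its value there is at most $e^{-q/2}$. The choice of $c_0$ now gives

$$\|\psi\|_*\le e^{-q/2}+2\cdot8^qN^{-1/2}\le D^{-33}.$$

The function $Q^2$ is a sum of at most $D^4$ terms $f\Pi$ as in (10), with patterns of order at most $2d$. Hence

$$\Big|\mu(a)-\sum_k\lambda_k\mu(a+k\zeta)\Big|=\big|\mathbb E_G[Q^2\psi(u_K)]\big|\le D^4\cdot D^2n^{9d}\cdot D^{-33}\le D^{-18}.$$

Together with (13), this gives $8^q\eta\ge D^{-17}-D^{-18}$. Thus $\eta\ge D^{-10^6\kappa}$. $\square$

### 4.5. Exact membership in the convex hull

*Proof of Theorem 2.* Part 1 holds by the choice of $G$. Suppose that (4) fails for some $\beta$ and $K$. We may assume that $\beta_i=b$ on $K$, so that $K\subseteq A$.

Once $\tau_J=t^0_J(h)$ is substituted, every affine function of $\Psi(h,\tau)$ belongs to $\mathcal P$. Separation therefore yields $p\in\mathcal P$ with $\|p\|=1$ such that

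$$p(h,t^{\beta\setminus K}(h))\ge0\quad\forall h\in G,\qquad\mathbb E_G\,p(h,t^\beta(h))<0.$$

We restore the thresholds in $K$ one at a time. Let $K_k$ consist of the first $k$ elements of $K$, and define

$$Z_k:=\mathbb E_G\Big[p(h,t^{\beta\setminus K_k}(h))\prod_{i\in K_k}(1+\phi(u_i))\Big].$$

Then $Z_0<0$, whereas Lemma 5 and (8) give

$$Z_{|K|}\ge(1-\gamma)^gN^{-\alpha/100}=N^{-\alpha/100-o(1)}.\tag{14}$$

Let $i$ be the $k$-th element of $K$. Let $P^\pm(h)$ be the value of $p$ at $(h,t^{\beta\setminus K_k}(h))$ with output $i$ replaced by $\pm1$. Identity (9) gives

$$Z_{k-1}-Z_k=\sum_{I\subseteq K_{k-1}}\mathbb E_G\Big[\big(\psi^+(u_i)P^+-\psi^-(u_i)P^-\big)\prod_{i'\in I}\phi(u_{i'})\Big].$$

We split this sum at $\rho:=L/(20\ln n)$.

- The terms with $|I|>\rho$ contribute, in absolute value, at most
$$4\sum_{|I|>\rho}\gamma^{|I|}\le4n^{-\alpha\rho/2}(1+n^{\alpha/2}\gamma)^g=N^{-\alpha/40+o(1)}.$$
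- There are at most $n^{2\rho}$ terms with $|I|\le\rho$. In each, $P^\pm\prod_{i'\in I}\phi(u_{i'})$ is a sum of at most $D^2$ functions $f\Pi$, where $\Pi$ has order at most $d+\rho$ and does not use $i$. By (10) and Lemma 3, these terms contribute at most
$$2n^{2\rho}D^2\cdot D^2n^{3(1+d+\rho)}\cdot3nN^{-1/2}\le6D^{11}N^{-1/4}.$$

There are at most $n\le D$ steps, so $|Z_0-Z_{|K|}|\le N^{-\alpha/50}$. This is incompatible with $Z_0<0$ and (14).

Hence (4) holds on the event of Lemma 4, which has positive $\mathbb P'$-probability. By §4.1, $\mathbb P(E)\le n^{-R}$. $\square$

## Appendix A. Auxiliary estimates

### A.1. Proof of Lemma 1

The estimates rest on the familiar square-root sensitivity of majority. See [3, 11] for related analyses of random networks.

*Distances.* Let $h,h'\in\mathbb B^n$ have distance $k\in[1,n/2]$. For uniform $w$, write $w\cdot h=X+Y$ and $w\cdot h'=X-Y$, where $X$ and $Y$ are independent sums of $n-k$ and $k$ signs. We use two standard facts.

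- Every value of $X$ has probability $O(n^{-1/2})$, and every value of the right parity in $[-4\sqrt n,4\sqrt n]$ has probability $\Omega(n^{-1/2})$. Every value of $Y$ has probability $O(k^{-1/2})$ [6].
- We have $\mathbb E|Y|\le\sqrt k$. By the Paley–Zygmund and Chebyshev inequalities, $\sqrt k/2\le|Y|\le4\sqrt k$ with probability at least $1/8$.

The two signs differ exactly when $-|Y|\le X<|Y|$. This has probability $\Theta(\sqrt{k/n})$. By Chernoff's bound, a random layer maps the pair to distance $\Theta(\sqrt{kn})$, except with probability $e^{-\Omega(\sqrt n)}$.

The ball contains at most $(n+1)^{2\varepsilon}$ pairs. By induction over the layers, with high probability all distinct $z,z'$ in the ball satisfy

$$\operatorname{dist}(y^k(z),y^k(z'))=\Theta\big(n(\operatorname{dist}(z,z')/n)^{2^{-k}}\big),\qquad0\le k\le s.\tag{15}$$

*Part (a).* Take $\varepsilon$ disjoint blocks of size $q:=\lfloor\sqrt n/\varepsilon\rfloor\ge n^{1/6}$ among the first $\lfloor\sqrt n\rfloor$ coordinates. Consider the $q^\varepsilon$ inputs obtained by flipping one bit in each block. Each agrees in at least half of the blocks with at most $2^\varepsilon q^{\varepsilon/2}$ of them. A greedy choice gives a set $\mathcal C$ of at least $(\sqrt q/2)^\varepsilon\ge n^{\varepsilon/13}$ inputs at pairwise distance at least $\varepsilon$.

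By (15), we can choose $\Delta$ and $\kappa\ge1$ so that the lower bound in (a) holds and all distances in (15) with $k\le s-1$ are at most $\kappa\Delta$. The assumption on $\varepsilon$ gives

$$\sqrt{n/\Delta}=\Omega(\varepsilon n^\delta).\tag{16}$$

*Part (b).* Fix the pair of classes. The entries of $v$ are independent, centered, bounded, and independent of the hidden layers. Distances in layer $s$ are $O(\sqrt{n\Delta})$. Hoeffding's inequality, a union bound over the ball, and (16) show that with high probability

$$\max_z|v\cdot(y^s(z)-y^s(\xi))|=O\big((\sqrt{n\Delta}\,\varepsilon\ln n)^{1/2}\big)=O\big(\sqrt{n^{1-\delta}\ln n}\big).$$

Also, $\sqrt n/\ln n\le|v\cdot y^s(\xi)|\le\sqrt n\ln n$ with high probability. This proves (b).

*Part (c).* Given the preceding layers, the neurons of a layer are active independently, each with probability $O(T/\sqrt n)$. Chernoff's bound gives the stated count.

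An inactive neuron changes value only if its pre-activation changes by at least $T$. When its two input vectors are within distance $\kappa\Delta$, such a change has probability at most $2e^{-T^2/(8\kappa\Delta)}=2n^{-8}$. So the expected fraction of atypical inputs, on the event (15), is $o(1)$. Markov's inequality completes the proof of (c).

*Part (d).* Condition on the first $s-1$ layers. Decompose a row of $W^s$ into $X$ and $Y$ as above, with $h=h(z)$ and $h'=h(z')$, so that $k\ge\Delta$. Note that $4b\le\sqrt\Delta$.

With probability $\Omega(b/\sqrt n)$ we have

$$-4\sqrt k\le Y\le-\sqrt k/2,\qquad-4b\le X+Y<0,\qquad v_i=2.$$

In that case $i\in\Lambda(z)$ and $X-Y\ge0$. A neuron in $\Lambda(z)$ is inactive only if $|W^s_i(h-h_0)|\ge T/2$, which has probability at most $2n^{-2}$. Thus the first count in (d) is binomial with mean $\Omega(b\sqrt n)$.

Membership in $\Lambda(z)\cap\Lambda(z')$ requires $|Y|\le2b$ and confines $X$ to an interval of length $4b$. So the second count is binomial with mean $O(b^2\sqrt{n/\Delta})$.

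For suitable $c_1$ and $C_1$, the two bounds in (d) fail with probability $e^{-\Omega(\sqrt n)}+e^{-\Omega(\sqrt{n/\Delta})}$. By (16), this allows a union bound over all pairs of inputs and classes. $\square$

### A.2. Proof of Lemma 2

Let $a_h\in\mathbb B^k$ list the values of the generators at $h$, and put $B:=4k^2\ln(N'k)$. Start with $G$ equal to the whole set. For the current $G$, define

$$\Gamma:=\sum_{h\in G}a_ha_h^\top,\qquad\lambda_h:=a_h^\top\Gamma^\dagger a_h\in(0,1],$$

where $\Gamma^\dagger$ is the pseudoinverse. While some $h\in G$ has $\lambda_h>B/N'$, delete it.

If $\lambda_h=1$, the rank of $\Gamma$ drops, and this happens at most $k$ times. Otherwise the rank is unchanged, and the product of the nonzero eigenvalues is multiplied by $1-\lambda_h\le e^{-B/N'}$.

That product is, up to sign, a coefficient of the characteristic polynomial of an integer matrix. It therefore lies between $1$ and $(N'k)^k$. So at most $(N'/B)\,k\ln(N'k)$ deletions preserve any given rank. The total number of deletions is at most $k+N'/4\le N'/2$.

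At termination, Cauchy–Schwarz gives $f(h)^2\le\lambda_h\sum_{h'\in G}f(h')^2\le B\,\mathbb E_Gf^2$ for all $f\in V$ and $h\in G$. $\square$
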